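# An Exactly Solvable Floquet Model of Hilbert Space Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a symmetry is weakly broken, states diffuse between charge sectors, and the spectral form factor (SFF) is predicted to grow as $\sqrt t$. We solve a Floquet model of this process. It is a ring of $Q$ sectors, each of dimension $N$ or $M$, joined by isotropic random gates whose transmission eigenvalues $T_j$ are those of a chaotic cavity with $N$ and $M$ channels. For each Dyson index $\beta=1,2,4$, all finite $N,M$ and all times $t<Q/2$, a sector of dimension $N$ contributes exactly $\frac{2t}{\beta}\partial_M\langle\sum_jT_j^t\rangle$ to the SFF. This determines the SFF per sector of the infinite chain at every time.

The remaining results concern $\beta=2$. There the contribution is invariant under the exchange of $t$ and $N$, so the approach to the plateau is dual to early-time diffusion. For $1\ll M\ll N$, one asymptotic formula covers the ramp, the $\sqrt t$ law and the plateau. On a finite ring the exact formula holds at all times up to a time-averaged error of three sectors. In particular, bottlenecks of dimension $M\ll N$ bring a ring with $Q\gg M$ to its plateau long before its Heisenberg time.

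## 1 Introduction

Random matrix theory (RMT) gives a universal description of the spectra of chaotic quantum systems. For a Floquet operator $U$, the standard diagnostic is the spectral form factor $K(t)=\langle|\operatorname{tr}U^t|^2\rangle$. In RMT it starts along the ramp $2t/\beta$ and saturates at times of the order of the Hilbert space dimension. An exact symmetry with $Q$ sectors multiplies the ramp by $Q$. If the symmetry is only approximate, this factor becomes a function of time, $N_{\rm sectors}(t)=\beta K(t)/2t$.

Baumgartner, Delacrétaz, Nayak and Sonner [1] studied this function when the symmetry breaking connects neighbouring sectors at a rate $\Gamma$. Using Fermi's golden rule and the quadratic part of a $\sigma$-model action, they obtained
$$N_{\rm sectors}(t)\simeq\sum_{j=0}^{Q-1}e^{-4\Gamma t\sin^2(\pi j/Q)}.\tag{1.1}$$
At intermediate times this is $Q/\sqrt{4\pi\Gamma t}$, and they named the mechanism *Hilbert space diffusion*. Equation (1.1) keeps only the classical motion of the charge. It leaves out the interference that matters for sectors of finite dimension, and at times that resolve the levels of a sector. The authors of [1] ask in particular whether small sectors can form bottlenecks that obstruct the approach to ergodicity. They also propose Floquet systems as a setting for the mechanism.

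In this work we give a Floquet model in which all of this interference can be summed. In its simplest version every sector has dimension $N$, and a second integer $M$ sets the rate $\Gamma\approx M/(N+M)$. We prove that for $\beta=1,2,4$, all $N,M\ge1$ and $t<Q/2$,
$$N_{\rm sectors}(t)=Q\,\frac{\partial}{\partial M}\Big\langle\sum_jT_j^t\Big\rangle .\tag{1.2}$$
Here the $T_j$ are the transmission eigenvalues of a *single* gate, and the average is an explicit rational function of $M$. The solution extends to any arrangement of sectors of dimensions $N$ and $M$.

In the unitary class, the SFF per sector $k_2(t;N,M)$ has an exact duality,
$$k_2(t;N,M)=k_2(N;t,M).\tag{1.3}$$
For $1\ll M\ll N$ we show that, uniformly in $t$,
$$k_2(t;N,M)\simeq\frac{Nt}{N+t}\,e^{-s}I_0(s),\qquad s=\frac{2MNt}{(N+t)^2}.\tag{1.4}$$
For $t\ll N$ this is (1.1) at $Q=\infty$. The $\sqrt t$ law then passes unchanged through the Heisenberg time $t=N$ of a sector, and ends at $t\sim NM$.

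Still for $\beta=2$, we prove that (1.2) holds on every finite ring and on every time scale, with a time-averaged error of at most $3$. This includes the regime $N\gg Q\gg1$ of [1]. It also shows that bottlenecks do obstruct ergodicity in this model. If $M\ll N$ and $M\ll Q$, the SFF saturates long before the Heisenberg time of the ring.

The link between the ramp and a classical return probability goes back to [2, 3], and was developed for many-body systems in [4]. Erdős and Knowles [5] proved it for band matrices of width $W$, at energy resolutions corresponding in one dimension to $t\ll W^{1/3}$. For Wigner matrices of size $D$, the SFF was obtained in [6] for $t\ll D^{5/11}$. Local universality for coupled blocks is proved in [7, 8].

For thick disordered wires, the continuum $\sigma$-model has been solved by the methods of theoretical physics [9–13]. This includes the level correlations in all three classes [12]. The function to which (1.4) reduces for $t\gg N$ appears in [10], and the duality (1.3) explains why it is also the return probability of a random walk.

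Our model is a scattering zipper in the sense of [14]. For $N=1$ it is a random CMV matrix. In that scalar case the answer follows from [16, 17], through a derivative formula of the type found by Spohn [15]. We know of no earlier exact formula at finite $N>1$.

The proof has two ingredients. The first is an explicit stationary law for a reflection matrix. Continuum laws of this kind were found in [18, 19], and recently for white-noise Schrödinger operators in [20]. The second is a variance identity, similar in spirit to those for stationary polymers [21].

### Plan of the paper

In **section 2** we define the model and state the exact formula. In **section 3** we prove it. In **section 4** we specialise to the unitary class and treat the duality, weak symmetry breaking and finite rings. **Section 5** discusses the scope of the results. The asymptotic analysis is in **appendix A**.

## 2 A solvable model of Hilbert space diffusion

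### 2.1 Gates and hopping rates

Fix $\beta\in\{1,2,4\}$ and integers $N,M\ge1$. Let $T=(T_j)$ be a list of $\min(N,M)$ numbers in $[0,1]$ with the Jacobi density proportional to
$$\prod_{i<j}|T_i-T_j|^\beta\prod_jT_j^{\frac\beta2(|N-M|+1)-1}.\tag{2.1}$$
This is the law of the transmission eigenvalues in Dyson's circular ensemble of size $N+M$, split into blocks of sizes $N$ and $M$ [22]. We pad the list with zeros whenever a longer one is needed.

Let $Q\ge4$ be even. For each charge $q\in\mathbb Z_Q$ choose any $N_q\in\{N,M\}$, and put $M_q=N+M-N_q$. The sector is $\mathcal H_q=\mathbb C^{N_q}$.

For $\beta=4$ we tensor each sector with $\mathbb C^2$, count each Kramers pair of eigenvalues once, and accordingly write $\operatorname{tr}=\frac12\operatorname{Tr}$. Otherwise $\operatorname{tr}=\operatorname{Tr}$. Time reversal is $X^\#=X^{\mathsf T}$ for $\beta=1$, and $X^\#=\Omega X^{\mathsf T}\Omega^{-1}$ with $\Omega=1\otimes i\sigma_y$ for $\beta=4$.

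The gate on $\mathcal H_q\oplus\mathcal H_{q+1}$ is
$$S_q=\begin{pmatrix}r_q&d'_q\\ d_q&r'_q\end{pmatrix}=\begin{pmatrix}u&0\\0&u'\end{pmatrix}W(T)\begin{pmatrix}v&0\\0&v'\end{pmatrix}.\tag{2.2}$$
For $j\le\min(N,M)$, the matrix $W(T)$ acts on the $j$th basis vectors of the two sectors as
$$\begin{pmatrix}\sqrt{1-T_j}&i\sqrt{T_j}\\ i\sqrt{T_j}&\sqrt{1-T_j}\end{pmatrix},$$
and it fixes the other basis vectors. The matrices $u,u'$ are Haar unitaries, independent of each other and of $T$. For $\beta=2$, the matrices $v,v'$ are two further independent Haar unitaries. For $\beta=1,4$ we set $v=u^\#$ and $v'=u'^\#$, so that $S_q=S_q^\#$.

Different gates are independent. The Floquet operator and its SFF are
$$U=U_{\rm odd}U_{\rm even},\qquad U_{\rm odd/even}=\bigoplus_{q\ {\rm odd/even}}S_q,\qquad K(t)=\langle|\operatorname{tr}U^t|^2\rangle .$$

Two cases are of particular interest.

* **Equal blocks**, $N_q=N$. A gate changes the charge with mean probability $\Gamma=\langle\sum_j T_j\rangle/N=M/(N+M-1+2/\beta)$. For $M\ll N$ the $\mathbb Z_Q$ symmetry is weakly broken. Setting $T=0$ would give $Q$ independent circular ensembles.
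* **Alternating blocks**, $N,M,N,M,\dots$. Every gate is then drawn from the circular ensemble of size $N+M$. For $M\ll N$, large sectors communicate through bottlenecks of dimension $M$.

### 2.2 Moments of the transmission eigenvalues

Put $\alpha=2/\beta$. For a cell $\square=(i,j)$ of a partition $\lambda$, let $c_\square=\alpha(j-1)-(i-1)$. Let $J_\lambda$ be the Jack polynomial with parameter $\alpha$, normalised by $J_\lambda(1^N)=\prod_\square(N+c_\square)$ [23].

Kadell's integral [24] applies to $N$ variables with the density (2.1), with $|N-M|$ replaced by $M-N$, for any real $M>N-1$. It states that, if $\lambda$ has at most $N$ rows,
$$\langle J_\lambda(T)\rangle=\prod_{\square\in\lambda}\frac{(N+c_\square)(M+c_\square)}{N+M-1+\alpha+c_\square}.\tag{2.3}$$

**Lemma 1.** *Fix $N$, and let $P$ be a symmetric polynomial in $N$ variables. Then $\langle P(T)\rangle$ is given, for all integers $M\ge1$, by one rational function of $M$ with no poles in $[0,\infty)$. The same holds for the average of any polynomial in the entries of finitely many gates and their conjugates, when all sectors have dimension $N$. For $M\ge N$,*
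$$\partial_M\langle P(T)\rangle=\frac\beta2\operatorname{Cov}\Big(P(T),\sum_j\ln T_j\Big).\tag{2.4}$$

*Proof.* The $J_\lambda$ with at most $N$ rows form a basis, and each denominator in (2.3) is at least $M+\alpha$. Formula (2.3) also holds for integers $M<N$. If $\lambda$ has at most $M$ rows, this follows by exchanging $N$ and $M$. Otherwise both sides vanish.

After averaging over the Haar factors, a polynomial in the entries of a gate becomes a polynomial in the $\sqrt{T_j}$ and $\sqrt{1-T_j}$. Multiplying the $j$th block of $W(T)$ on both sides by ${\rm diag}(1,-1)$ or ${\rm diag}(i,-i)$ changes the sign of one of these two roots. Such factors, and permutations of $j$, can be absorbed in the Haar factors. The result is therefore a symmetric polynomial in $T$.

Equation (2.4) follows by differentiating the density. ∎

Write $m_t(N,M)=\langle\sum_jT_j^t\rangle$. We always regard it as a rational function of its second argument, with the first a fixed integer. The Jack expansion of a power sum [23] gives
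$$m_t(N,M)=\alpha t\sum_{\lambda}\frac{\prod_{\square\ne(1,1)}c_\square}{j_\lambda}\prod_{\square\in\lambda}\frac{(N+c_\square)(M+c_\square)}{N+M-1+\alpha+c_\square}.\tag{2.5}$$
The sum runs over partitions of $t$ with at most $N$ rows, and $j_\lambda=\prod_\square(\alpha\,{\rm arm}+{\rm leg}+1)(\alpha\,{\rm arm}+{\rm leg}+\alpha)$.

### 2.3 The exact spectral form factor

**Theorem 1.** *Let $\beta\in\{1,2,4\}$ and $N,M\ge1$, and let the $N_q\in\{N,M\}$ be arbitrary. For every integer $1\le t<Q/2$,*
$$K(t)=\sum_{q\in\mathbb Z_Q}k_\beta(t;N_q,M_q),\qquad k_\beta(t;N,M):=\frac{2t}\beta\,\partial_M\,m_t(N,M).\tag{2.6}$$

For equal blocks this is (1.2), and $k_\beta(t;N,M)=\lim_{Q\to\infty}K(t)/Q$ for every $t\ge1$. The simplest cases are
$$k_2(1;N,M)=\frac{N^2}{(N+M)^2},\qquad k_2(t;1,M)=\frac{t^2}{(t+M)^2},$$
$$k_2(2;2,M)=\frac4{(M+1)^2}-\frac{24}{(M+2)^2}+\frac{36}{(M+3)^2}.$$

## 3 Hilbert space diffusion: a scattering approach

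We first express the contribution of a sector through the reflection matrix of the half-infinite chain to its right. We then find the law of that matrix, and extract the SFF from flux conservation.

### 3.1 General framework: loops and reflection matrices

The following definitions apply both to the ring and to the line $q\in\mathbb Z$ with independent gates.

Give each sector two *modes*, each a copy of $\mathcal H_q$. The mode $q^+$ is about to enter $S_q$, and $q^-$ is about to enter $S_{q-1}$. The half-period evolution $\mathcal U$ has the transitions
$$q^+\xrightarrow{\,r_q\,}q^-,\qquad q^+\xrightarrow{\,d_q\,}(q+1)^+,\qquad (q+1)^-\xrightarrow{\,r'_q\,}(q+1)^+,\qquad (q+1)^-\xrightarrow{\,d'_q\,}q^-.$$
If the modes are grouped by the parity of the gate they enter, $\mathcal U$ is off-diagonal with blocks $U_{\rm odd}$ and $U_{\rm even}$. Hence $\operatorname{tr}U^t=\frac12\operatorname{tr}\mathcal U^{2t}$ on the ring.

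A *loop* is a closed path of modes with a marked starting point. For a set $\mathcal C$ of loops, let $Z_t(\mathcal C)$ be one half of the sum of the traced amplitudes of its loops of length $2t$.

**Orthogonality.** The law of $S_q$ is invariant under $(u,v)\to(e^{i\theta}u,e^{i\theta}v)$. This multiplies the amplitude of a loop by $e^{i\theta}$ for every visit to $q^+$ or $q^-$. Loops that visit different sets of sectors therefore have uncorrelated amplitudes.

**First returns.** Let $\Lambda$ be a set of modes and $o\in\Lambda$. Let $F(z)$ be the sum of the amplitudes of the paths in $\Lambda$ from $o$ to their first return to $o$, with weight $z^{{\rm length}/2}$. If $\mathcal C$ is the set of loops in $\Lambda$ that visit $o$, then for $|z|<1$
$$\sum_{t\ge1}\frac{z^t}tZ_t(\mathcal C)=-\operatorname{tr}\ln(1-F(z)),\qquad\|F(z)\|\le|z|.\tag{3.1}$$
For finite $\Lambda$, the identity is the Schur complement formula
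$$\det(1-\sqrt z\,\mathcal U_\Lambda)=\det(1-\sqrt z\,\mathcal U_{\Lambda\setminus o})\det(1-F(z)),$$
where $\mathcal U_\Lambda$ is the compression of $\mathcal U$. As the transfer function of a contraction, $F$ has norm at most $1$, and the Schwarz lemma gives the stated bound. Each Taylor coefficient involves finitely many modes, so both statements pass to infinite $\Lambda$.

**Reflection matrices.** On the line, let $f_q(z)$ be the sum over paths from $q^+$ to their first arrival at $q^-$, with weight $z^{({\rm length}-1)/2}$. It depends only on $S_q,S_{q+1},\dots$, and satisfies
$$f_q=r_q+d'_q\,g\,(1-r'_qg)^{-1}d_q,\qquad g=zf_{q+1}.\tag{3.2}$$
For $\beta=1,4$ this recursion preserves the condition $f=f^\#$.

If $\psi'=(1-r'_qg)^{-1}d_q\psi$, then $S_q(\psi,g\psi')=(f_q\psi,\psi')$. Unitarity of $S_q$ gives the flux identity
$$1-f_q^*f_q=B^*B,\qquad B=(1-g^*g)^{1/2}(1-r'_qg)^{-1}d_q,\qquad d_qd_q^*=1-r'_qr_q'^*.\tag{3.3}$$
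Suppose we start (3.2) from an arbitrary constant contraction in sector $q+\ell$. By (3.3) the result in sector $q$ is a holomorphic contraction, and it has the same first $\ell$ Taylor coefficients as $f_q$. Thus $\|f_q\|\le1$, and by the Schwarz lemma the two differ by at most $2|z|^\ell$.

**Isotropy.** The spectrum of $BB^*$ and the number $\operatorname{tr}\ln(1-r'_qg)$ are functions of $(r'_q,g)$. They are unchanged under $(r'_q,g)\to(ur'_qv,\,v^{-1}gu^{-1})$ for unitary $u,v$, with $v=u^\#$ if $\beta\ne2$. These maps preserve the law of $r'_q$ and can make $g$ diagonal and non-negative. The laws of both quantities therefore depend on $g$ only through its singular values.

Let $\mathcal C_q$ be the set of loops on the line whose leftmost sector is $q$. Apply (3.1) with $o=q^+$, and with $\Lambda$ the modes of the sectors $q,q+1,\dots$. This gives
$$\sum_{t\ge1}\frac{z^t}tZ_t(\mathcal C_q)=-\operatorname{tr}\ln\big(1-zr'_{q-1}f_q(z)\big).\tag{3.4}$$

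**Proposition 1.** *On the line, with arbitrary $N_q\in\{N,M\}$, the following hold.*

*(a) For $x=|z|^2<1$, the eigenvalues of $f_q(z)^*f_q(z)$ have the joint law of*
$$R_j=\frac{1-T_j}{1-xT_j},\qquad j=1,\dots,N_q.\tag{3.5}$$

*(b) For every $t\ge1$, $\ \langle|Z_t(\mathcal C_q)|^2\rangle=k_\beta(t;N_q,M_q)$.*

*Proof of Theorem 1 from Proposition 1.* A loop of length $2t<Q$ cannot wind around the ring, so it lifts to the line. It visits both modes of each of its sectors. It therefore occupies an arc of at most $t$ sectors and uses at most $t+1\le Q$ consecutive gates. Group the loops by the left end of this arc. The groups are uncorrelated, and the group with left end $q$ has the law of $Z_t(\mathcal C_q)$. ∎

In sections 3.2 and 3.3 we prove the proposition for equal blocks $N_q=N$ with $M\ge N$. Section 3.4 removes these restrictions.

### 3.2 Stationary law of the reflection matrix

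Let $\mathcal D$ be the set of operators $X$ on one sector with $\|X\|<1$, subject to $X=X^\#$ if $\beta\ne2$. Put
$$h(X,Y)=\exp\operatorname{tr}\ln(1-XY^*),\qquad p=\beta(N-1)+2,\qquad d\iota(X)=h(X,X)^{-p}\,dX .$$
We use two classical facts about these domains [25].

1. Under Lebesgue measure $dX$, one has $X=u\sqrt R\,v$ with Haar angular factors as in (2.2). The eigenvalues $R_j$ of $X^*X$ have density proportional to $\prod_{i<j}|R_i-R_j|^\beta$.
2. For $g\in\mathcal D$, the map $\phi_g(X)=(1-gg^*)^{-1/2}(g-X)(1-g^*X)^{-1}(1-g^*g)^{1/2}$ is an involution of $\mathcal D$ that preserves $\iota$. It satisfies
$$1-\phi_g(X)^*\phi_g(X)=(1-g^*g)^{1/2}(1-X^*g)^{-1}(1-X^*X)(1-g^*X)^{-1}(1-g^*g)^{1/2}.\tag{3.6}$$

By (2.1) and the first fact, $X=r_q'^*$ has law proportional to $h(X,X)^\nu d\iota(X)$, where
$$\nu-p=\tfrac\beta2(M-N+1)-1 .$$
For this $X$, the right side of (3.6) is $BB^*$. Hence $f_q$ and $\phi_g(X)$ have the same singular values.

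Let $Y$ be independent of $X$, with law
$$\pi(dY)\propto\frac{h(Y,Y)^\nu}{h(zY,zY)^\nu}\,d\iota(Y),$$
and put $Y'=\phi_{zY}(X)$. Then $X=\phi_{zY}(Y')$, and the determinant of (3.6) gives
$$h(X,X)=\frac{h(zY,zY)\,h(Y',Y')}{|h(zY,Y')|^2}.$$
Since $\phi_{zY}$ preserves $\iota$, the joint law of $(Y,Y')$ is proportional to
$$\frac{h(Y,Y)^\nu\,h(Y',Y')^\nu}{|h(zY,Y')|^{2\nu}}\,d\iota(Y)\,d\iota(Y').\tag{3.7}$$
The phase of $z$ can be absorbed in $Y$, and for real $z$ the expression is symmetric in $Y$ and $Y'$. So $Y'$ also has law $\pi$.

Now start (3.2) in sector $q+\ell$ from an independent matrix with law $\pi$. By isotropy, the singular values keep their law at every step. Letting $\ell\to\infty$, we find that the eigenvalues of $f_q^*f_q$ have density proportional to
$$\prod_{i<j}|R_i-R_j|^\beta\prod_j(1-R_j)^{\nu-p}(1-xR_j)^{-\nu}.$$
Under the substitution (3.5),
$$1-R_j=\frac{(1-x)T_j}{1-xT_j},\qquad 1-xR_j=\frac{1-x}{1-xT_j},\tag{3.8}$$
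$$|R_i-R_j|=\frac{(1-x)|T_i-T_j|}{(1-xT_i)(1-xT_j)},\qquad |dR_j|=\frac{(1-x)\,dT_j}{(1-xT_j)^2}.$$
The total power of $1-xT_j$ is $-\beta(N-1)-(\nu-p)+\nu-2=0$. What remains is (2.1), which proves (a).

### 3.3 Spectral form factor from flux conservation

Put $L(X)=-\operatorname{tr}\ln(1-X^*X)$ and $\xi=\operatorname{tr}\ln(1-r'_qg)$, with $g=zf_{q+1}$. The determinant of (3.3) gives
$$L(f_q)=L(r'_q)+L(g)+2\operatorname{Re}\xi.\tag{3.9}$$

The three terms on the right are uncorrelated. The first two are independent. The rotation $r'_q\to e^{i\theta}r'_q$ preserves the joint law and fixes the first two terms, while $\xi$ and $\xi^2$ contain only positive powers of $e^{i\theta}$. This also shows that $\langle\xi\rangle=\langle\xi^2\rangle=0$. Therefore
$$2\langle|\xi|^2\rangle=\operatorname{Var}L(f_q)-\operatorname{Var}L(r'_q)-\operatorname{Var}L(g).\tag{3.10}$$

Each of these variances can be computed in one and the same Jacobi ensemble. Define the square integrable variables
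$$A_1=-\sum_j\ln T_j,\qquad A_2=\sum_j\ln\frac{1-xT_j}{1-x}.$$
By (a) and (3.8), the variables $L(r'_q)$, $L(g)$ and $L(f_q)$ have the laws of $A_1$, $A_2$ and $A_1+A_2$ respectively. So (3.10) becomes
$$\langle|\xi|^2\rangle=\operatorname{Cov}(A_1,A_2)=\sum_{t\ge1}\frac{x^t}t\operatorname{Cov}\Big(\sum_jT_j^t,\sum_j\ln T_j\Big)=\frac2\beta\sum_{t\ge1}\frac{x^t}t\,\partial_Mm_t(N,M),$$
where the last step is (2.4).

On the other hand, (3.4) and Parseval's identity show that the average of $\langle|\xi|^2\rangle$ over the circle $|z|^2=x$ is
$$\sum_{t\ge1}\frac{x^t}{t^2}\langle|Z_t(\mathcal C_{q+1})|^2\rangle.\tag{3.11}$$
Comparing coefficients proves (b).

### 3.4 Generalisation to weak breaking and varying block sizes

**Equal blocks with $M<N$.** By Lemma 1, both sides of (b) are rational in $M$. They agree for all integers $M\ge N$, hence for all $M\ge1$.

For (a), let $P$ be a symmetric polynomial in $N$ variables. Its average on the eigenvalues of $f_q(z)^*f_q(z)$ is a power series in $z,\bar z$, convergent for $|z|<1$. The coefficients are averages of polynomials in finitely many gates. The average of $P$ on the variables (3.5) is a convergent power series in $z\bar z$, whose coefficients are averages of symmetric polynomials in $T$.

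By Lemma 1, all these coefficients are rational in $M$. The two series agree for $M\ge N$, hence for all $M\geq1$. Averages of symmetric polynomials determine the law of an unordered list in $[0,1]^N$, so (a) follows.

**Arbitrary $N_q\in\{N,M\}$.** The law (2.1) is symmetric in $N$ and $M$. Hence $r'_q$ has the same law as in the equal-block chain with parameters $(N_{q+1},M_{q+1})$, whatever the value of $N_q$.

By (3.3), the non-zero eigenvalues of $1-f_q^*f_q$ are those of $BB^*$, which involves only $r'_q$ and $g$. In the equal-block chain, one step of (3.2) maps the law (3.5) to itself. By isotropy it does so here too, the only change being the number of padded eigenvalues $R_j=1$. Starting from this law in sector $q+\ell$ and letting $\ell\to\infty$ proves (a).

Finally, by isotropy, (3.11) depends only on the law of $r'_q$ and on that of the singular values of $g$. Both are the same as in the equal-block chain, so (b) follows. This completes the proofs of Proposition 1 and Theorem 1. ∎

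## 4 The unitary class: from diffusion to the plateau

Throughout this section $\beta=2$. We write
$$n=\min(N,t),\qquad a=|N-t|,\qquad\kappa=\frac{Nt}{(N+t)^2}.$$

### 4.1 Duality between time and sector dimension

**Theorem 2.** *For integers $N,t\ge1$ and real $M\ge0$,*
$$k_2(t;N,M)=\max(N,t)^2\int_0^1w^{M+a}\,\big[P^{(1,a)}_{n-1}(2w-1)\big]^2\,\ln\frac1w\;dw,\tag{4.1}$$
*where $P^{(1,a)}_{n-1}$ is the Jacobi polynomial. In particular $k_2(t;N,M)=k_2(N;t,M)$. Moreover $k_2$ is positive and strictly decreasing in $M$, with $k_2(t;N,0)=\min(t,N)$.*

*Proof.* At $\alpha=1$ only hooks contribute to (2.5). With $(y)_t$ the rising factorial, we recover the known formula [26]
$$t\,m_t(N,M)=\sum_{b=0}^{n-1}\frac{(-1)^b}{b!\,(t-1-b)!}\,\frac{(N-b)_t\,(M-b)_t}{(N+M-b)_t}.$$
Each term has derivative $1$ at $M=0$, which gives $k_2(t;N,0)=n$. For integers $M\ge1$ the sum equals
$$\sum_{b=0}^{\min(N,M,t)-1}\frac{(-1)^b}{b!}\,\frac{(N+t-1-b)!\,(M+t-1-b)!\,(N+M-1-b)!}{(N-1-b)!\,(M-1-b)!\,(t-1-b)!\,(N+M+t-1-b)!}.$$
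This is symmetric in all three of $N,M,t$. Consequently
$$t\,m_t(N,M)=M\,m_M(N,t)=M\int_0^1w^{M+a}\,\mathsf K(w,w)\,dw.\tag{4.2}$$
Here $\mathsf K$ is the reproducing kernel of the polynomials of degree less than $n$ in $L^2([0,1],w^adw)$. We used that $w^a\mathsf K(w,w)$ is the level density of (2.1) with parameters $(N,t)$.

Let $\mathsf K_y$ be the same kernel for the interval $[0,y]$. Differentiating the inverse Gram matrix of the monomials gives $\partial_y\mathsf K_y(w,w)|_{y=1}=-\mathsf K(w,1)^2$. Scaling gives $\mathsf K_y(w,w)=y^{-a-1}\mathsf K(w/y,w/y)$. Together these say
$$\frac d{dw}\big[w^{a+1}\mathsf K(w,w)\big]=w^a\,\mathsf K(w,1)^2 .$$
Integrating (4.2) by parts, we obtain
$$t\,m_t(N,M)=\int_0^1(1-w^M)\,w^a\,\mathsf K(w,1)^2\,dw.\tag{4.3}$$
Both sides are rational in $M$, so (4.3) holds for all real $M\ge0$.

By the reproducing property, $\mathsf K(w,1)$ is orthogonal to polynomials of degree less than $n-1$ for the weight $w^a(1-w)$. It is thus a multiple of $P_{n-1}^{(1,a)}(2w-1)$. We have $\mathsf K(1,1)=\sum_{j=0}^{n-1}(2j+a+1)=n(n+a)$ and $P^{(1,a)}_{n-1}(1)=n$, so the multiple is $n+a=\max(N,t)$. Differentiating (4.3) in $M$ gives (4.1). ∎

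### 4.2 Weak symmetry breaking

**Theorem 3.** *Let $N,M$ be positive integers with $M/N\to0$. Uniformly in $t\ge1$,*
$$k_2(t;N,M)=(1+o(1))\,\frac{Nt}{N+t}\int_0^\pi\frac{d\theta}\pi\,\frac{w^M\ln(1/w)}{1-w},\qquad w=1-4\kappa\sin^2\frac\theta2,\tag{4.4}$$
*and $k_2(t;M,N)=O(M/N)\,k_2(t;N,M)$. If also $M\to\infty$, then uniformly in $t\ge1$,*
$$k_2(t;N,M)=(1+o(1))\,\frac{Nt}{N+t}\,e^{-2\kappa M}I_0(2\kappa M).\tag{4.5}$$

The proof is in appendix A. The bound on $k_2(t;M,N)$ says that a small sector contributes negligibly compared with a large one.

For $1\ll M\ll N$ we have $\Gamma\simeq M/N$, and (4.5) contains three regimes:
$$k_2(t;N,M)\simeq\begin{cases}t,&t\ll1/\Gamma,\\[2pt] t/\sqrt{4\pi\Gamma t},&1/\Gamma\ll t\ll\Gamma N^2,\\[2pt] N,&\Gamma N^2\ll t.\end{cases}\tag{4.6}$$
The first crossover is $t\,e^{-2\Gamma t}I_0(2\Gamma t)$, as predicted by (1.1). The second is $Ne^{-2MN/t}I_0(2MN/t)$, the function associated with Anderson localisation in [10, 11]. The duality maps each crossover to the other.

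For narrow bottlenecks, (4.4) gives a different curve for each $M$. For example, at $M=1$ it reads
$$k_2(t;N,1)\simeq\min(t,N)-\frac{2Nt}{N+t}\ln\frac{N+t}{\max(t,N)} .$$

### 4.3 Finite rings and bottlenecks

Once $t\ge Q/2$, loops can wind around the ring and (2.6) need no longer be exact. The error in $N_{\rm sectors}(t)=K(t)/t$ nevertheless stays bounded on average, uniformly in all parameters.

**Theorem 4.** *Let $\beta=2$. For all $N,M\ge1$, all even $Q\ge4$, all choices of $N_q\in\{N,M\}$ and all $0<x<1$,*
$$(1-x)\sum_{t\ge1}x^{t-1}\,\Big|\,N_{\rm sectors}(t)-\frac1t\sum_qk_2(t;N_q,M_q)\Big|\le3.\tag{4.7}$$

The left side is an average over times of order $1/(1-x)$. The reason for the bound is that the loops through a given mode are worth at most one sector.

**Lemma 2.** *Let $\beta=2$, and let $\mathcal C$ be a set of loops as in (3.1), on the ring or on the line. Then*
$$(1-x)\sum_{t\ge1}x^{t-1}\,\frac{\langle|Z_t(\mathcal C)|^2\rangle}t\le1 .$$

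*Proof.* Let $m$ be the dimension of the mode $o$. Every first-return path leaves $o$ exactly once. Hence $F(z)=\tilde F(z)v$, where $v$ is a Haar unitary independent of $\tilde F$. Condition on $\tilde F$, and let $R_1,\dots,R_m$ be the eigenvalues of $\tilde F(z)^*\tilde F(z)$.

Expand each trace in Schur functions and use Schur orthogonality. This gives
$$\Psi(R):=\big\langle|\operatorname{tr}\ln(1-\tilde Fv)|^2\big\rangle_v=\sum_\lambda\frac{\hat s_\lambda(R)}{|\lambda|^2},\qquad\hat s_\lambda=\frac{s_\lambda}{s_\lambda(1^m)},$$
where the sum runs over non-empty hooks with at most $m$ rows. In particular $\partial_j\Psi\ge0$, where $\partial_j=\partial/\partial R_j$.

We use the standard identity $\sum_j\partial_js_\lambda=\sum_\square(m+c_\square)s_{\lambda-\square}$, with the sum over removable cells. For the hook $(i|b)$ with arm $i$, leg $b$ and size $\ell=i+b+1\ge2$, it gives
$$\sum_j\partial_j\hat s_{(i|b)}=\frac\ell{\ell-1}\big(i\,\hat s_{(i-1|b)}+b\,\hat s_{(i|b-1)}\big).$$
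So in $\sum_j\partial_j\Psi$ the constant term is $1$, and a hook $(i|b)$ of size $\ell$ has coefficient at most $\frac{(i+1)+(b+1)}{\ell(\ell+1)}=\frac1\ell$. In $\sum_jR_j\partial_j\Psi$ its coefficient is exactly $\frac1\ell$. Thus
$$\sum_j(1-R_j)\,\partial_j\Psi\le1.\tag{4.8}$$

Along a ray $z=\rho e^{i\theta}$, the $R_j$ and their eigenvectors can be chosen analytic in $\rho$. At a given point, let $e_j,e'_j$ be unit singular vectors with $\tilde Fe_j=\sqrt{R_j}\,e'_j$. Keep them fixed, and apply the Schwarz–Pick lemma to the scalar function $e_j'^*\tilde F(z)e_j$. First-order perturbation theory then gives
$$|\partial_\rho R_j|\le2\sqrt{R_j}\,\frac{1-R_j}{1-\rho^2}.$$
Since $\sqrt{R_j}\le\rho$, with $x=\rho^2$ this implies $|\partial_xR_j|\le(1-R_j)/(1-x)$. By (4.8), $\partial_x\Psi\le1/(1-x)$ along every ray.

By (3.1), the average of $\Psi$ over $\theta$ and $\tilde F$ is $\sum_tx^t\langle|Z_t(\mathcal C)|^2\rangle/t^2$. Differentiating in $x$ proves the lemma. ∎

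*Proof of Theorem 4.* Label the sectors $1,\dots,Q$. Split the loops on the ring into three sets:

* $\mathcal A$, those that avoid sector $Q$;
* $\mathcal B_1$, those that visit $Q^+$;
* $\mathcal B_2$, those that visit $Q^-$ but not $Q^+$.

For $\beta=2$ every mode carries its own uniform phase, so the three sums are uncorrelated.

On the line, with the $N_q$ extended periodically, consider $\mathcal C_1\cup\dots\cup\mathcal C_Q$. It splits into the loops within sectors $1,\dots,Q-1$, and the set $\mathcal B_3$ of loops in sectors $\ge1$ that visit $Q^+$. The sum over the first part has the law of $Z_t(\mathcal A)$. By orthogonality and Proposition 1(b),
$$K(t)-\sum_qk_2(t;N_q,M_q)=\langle|Z_t(\mathcal B_1)|^2\rangle+\langle|Z_t(\mathcal B_2)|^2\rangle-\langle|Z_t(\mathcal B_3)|^2\rangle .$$
Lemma 2 applies to each of the three terms. ∎

For equal blocks with $1\ll M\ll N$ and $1\ll Q\lesssim M$, Theorems 3 and 4 give the $\sqrt t$ law, in this averaged sense, throughout the window $1/\Gamma\ll t\ll Q^2/\Gamma$ predicted in [1]. When $Q\gg M$, diffusion ends differently.

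**Corollary 1.** *Let $\beta=2$, $M/N\to0$ and $Q/M\to\infty$. Suppose that at least half of the sectors have dimension $N$, and put $D=\sum_qN_q$. If $\tau/(NM)\to\infty$ and $\tau/D\to0$, then*
$$\frac1\tau\sum_{\tau\le t\le2\tau}\Big|\frac{K(t)}D-1\Big|\to0 .$$

*Proof.* In this window $\kappa M\to0$ and $t/N\to\infty$, so Theorem 3 gives $\sum_qk_2(t;N_q,M_q)=(1+o(1))D$. Take $x=1-1/\tau$ in (4.7). The average of $|K(t)-\sum_qk_2|$ over the window is then $O(\tau)=o(D)$. ∎

A fully mixed system would have $K(t)=t\ll D$ in this window. Here the SFF has already reached its plateau, even if $N\gg Q$. What has to be compared with $Q$ is the bottleneck dimension $M\simeq\Gamma N$.

## 5 Discussion

In the model (2.2), the effective number of sectors for $t<Q/2$ is the derivative of a moment of one Jacobi ensemble. This holds at finite sector dimension, for weak and strong breaking, and in all three Dyson classes. In the unitary class the golden-rule result (1.1), at $Q=\infty$, is one limit of this formula, and the approach to the plateau is its image under $t\leftrightarrow N$.

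The results have three restrictions.

* The solution uses the particular gate law (2.1). It does not cover the Gaussian Hamiltonian or the SYK model studied in [1].
* Theorems 2–4 are proved only for $\beta=2$.
* Theorem 4 determines $N_{\rm sectors}$ up to a bounded error. It does not prove that a ring with $Q\ll M$ ends on a ramp with coefficient exactly one.

### 5.1 Future directions and applications

The uniform asymptotics of (2.6) for $\beta=1,4$ should reproduce the $\sigma$-model correlations of [12], together with their corrections at finite $N$ and $M$.

Proposition 1(a) also gives access to the quantum return probability of a sector, which involves two independent reflection matrices. This would measure how far $N_{\rm sectors}(t)$ departs from the total return probability.

Finally, we obtained the symmetry of $t\,m_t(N,M)$ in its three arguments by inspecting a sum. A dynamical explanation of why time can be traded for sector dimension might extend the solution to higher correlation functions.

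## Appendix A: Uniform asymptotics

We prove Theorem 3. For $m\ge1$ put $P_m(w)=P^{(1,a)}_{m-1}(2w-1)/m$. The norms and the recurrence of the Jacobi polynomials read
$$\int_0^1P_m^2\,w^a(1-w)\,dw=\frac1{\omega_m},\qquad(1-w)P_m=\gamma^+_m(P_m-P_{m+1})+\gamma^-_m(P_m-P_{m-1}),$$
where
$$\omega_m=m(m+a)(2m+a),\qquad\gamma_m^\pm=\frac{(m\pm1)(m+a\pm1)}{(2m+a)(2m+a\pm1)} .$$
Note that $\omega_m\gamma^+_m=\omega_{m+1}\gamma^-_{m+1}$.

Let $\sigma(dw)=\omega_nP_n^2\,w^a(1-w)\,dw$, which is a probability measure. Since $\omega_n=Nt(N+t)$, equation (4.1) becomes
$$k_2(t;N,M)=\frac{Nt}{N+t}\int\varphi_M\,d\sigma,\qquad\varphi_M(w)=\frac{w^M\ln(1/w)}{1-w}.\tag{A.1}$$
Let $\sigma_0$ be the law of $1-4\kappa\sin^2(\theta/2)$ for uniform $\theta\in[0,\pi]$. To prove (4.4), we must show that $\sigma$ can be replaced by $\sigma_0$. Put $\eta=M(1-w)$. We will use
$$1-\eta\le w^M\le\varphi_M(w)\le w^{M-1}\le1.\tag{A.2}$$

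It suffices to consider a sequence of triples $(N,M,t)$ with $M/N\to0$, along which $n$ is either bounded or tends to infinity.

### Bounded $n$

Here $t=n$ eventually. Both $\int(1-w)\,d\sigma=\gamma_n^++\gamma_n^-$ and $\kappa$ are $O(1/N)$. By (A.2), the integrals of $\varphi_M$ against $\sigma$ and $\sigma_0$ both tend to $1$. So does $e^{-2\kappa M}I_0(2\kappa M)$. This proves (4.4) and (4.5) in this case.

### Large $n$

We first compare Stieltjes transforms. For $y>0$, the variational formula for a diagonal resolvent entry gives
$$\Big(\int\frac{d\sigma}{y+1-w}\Big)^{-1}=\min_{\psi_n=1}\sum_{m\ge1}\frac{\omega_m}{\omega_n}\Big[y\,\psi_m^2+\gamma^+_m(\psi_{m+1}-\psi_m)^2\Big].\tag{A.3}$$
For $\sigma_0$, the left side equals $\sqrt{y^2+4\kappa y}=2\kappa\sinh\mu$, where $4\sinh^2(\mu/2)=y/\kappa$ and $\mu>0$.

Take $y=\zeta/M$ with $\zeta>0$ fixed. Since $\kappa\le n^2/(Nt)$, we have $n^2y/\kappa\ge\zeta Nt/M\to\infty$. Together with $n\to\infty$, this gives $n\mu\to\infty$. Choose positive integers $\ell$ with $\ell\mu\to\infty$ and $\ell/n\to0$. For $|m-n|\le\ell$, uniformly in $a$,
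$$\omega_m/\omega_n=1+o(1),\qquad\gamma^+_m/\kappa=1+o(1).$$

Requiring $\psi_m=0$ for $|m-n|\ge\ell$ gives an upper bound on (A.3). Dropping all sites and bonds outside $|m-n|\le\ell$ gives a lower bound. With constant coefficients, these two minima are
$$2\kappa\sinh\mu\,\coth(\ell\mu)\qquad\text{and}\qquad2\kappa\sinh\mu\,\tanh\big((\ell+\tfrac12)\mu\big).$$
Both are $(1+o(1))\,2\kappa\sinh\mu$. Hence, for every fixed $\zeta>0$,
$$\int\frac{d\sigma}{\zeta+\eta}=(1+o(1))\int\frac{d\sigma_0}{\zeta+\eta}.\tag{A.4}$$

Put $A=\int d\sigma_0/(1+\eta)=(1+4\kappa M)^{-1/2}$. Regard
$$\tilde\sigma=\frac{\sigma}{A(1+\eta)},\qquad\tilde\sigma_0=\frac{\sigma_0}{A(1+\eta)}$$
as measures in the variable $\eta\in[0,\infty]$. Their masses are $1+o(1)$ and $1$.

By (A.4), $\int G\,d(\tilde\sigma-\tilde\sigma_0)\to0$ for each $G(\eta)=(1+\eta)/(\zeta+\eta)$. These functions span a dense subspace of $C[0,\infty]$, by partial fractions and the Stone–Weierstrass theorem. The convergence therefore holds uniformly for $G$ in any relatively compact subset of $C[0,\infty]$.

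Let $G_M(\eta)=(1+\eta)\,\varphi_M(1-\eta/M)$ for $\eta\le M$, and $G_M(\eta)=0$ otherwise. Each $G_M$ is continuous. By (A.2), $G_M\to(1+\eta)e^{-\eta}$ uniformly as $M\to\infty$. The family $\{G_M\}_{M\ge1}$ is thus relatively compact, and
$$\int\varphi_M\,d\sigma-\int\varphi_M\,d\sigma_0=o(A).$$
For $\theta\le A$ we have $\eta\le\kappa M\theta^2\le\frac14$. So (A.2) gives $\int\varphi_M\,d\sigma_0\ge3A/(4\pi)$, and (4.4) follows.

If $M\to\infty$, the uniform convergence of $G_M$ lets us replace $\varphi_M$ by $e^{-\eta}$, again with error $o(A)$. Since $\int e^{-\eta}d\sigma_0=e^{-2\kappa M}I_0(2\kappa M)$, this proves (4.5).

### Small sectors

Apply (4.3) with $N$ and $M$ exchanged, and use $w^N\ln(1/w)\le(1-w^N)/N$. Since $m_t(M,N)=m_t(N,M)$ at integer arguments,
$$k_2(t;M,N)\le\frac{t\,m_t(N,M)}N=\frac1N\,\frac{Nt}{N+t}\int\frac{1-w^M}{1-w}\,d\sigma\le\frac{2M}N\,\frac{Nt}{N+t}\int\frac{d\sigma}{1+\eta}.$$
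In both cases above, the last integral is at most an absolute constant times $\int\varphi_M\,d\sigma$, once $M/N$ is small enough. With (A.1), this completes the proof of Theorem 3. ∎
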